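# Limits of Active Sensing of a Planar Boundary Between Two Squared Exponential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robots that model a non-stationary phenomenon by a mixture of *Gaussian processes* (GPs) must learn where one component ends and the next begins. This paper determines, up to logarithmic factors, how fast this can be done in a basic case. Two independent squared exponential GPs, observed with a common noise variance, share the unit square and are separated by the graph of a function of known Hölder smoothness $\beta$. If the jump across the boundary were bounded away from zero, $T$ adaptive observations would leave a mislabeled area of about $T^{-\beta}$. We show that this classical rate is unattainable for every $\beta>1$, because independent components can agree at points of their boundary. The optimal exponent of the expected mislabeled area is $\beta$ for $\beta\le1$ and $5\beta/(3\beta+2)$ for $1\le\beta\le2$. Beyond that, it changes slope at every triangular number and grows only like $\sqrt{\beta/2}$. If the budget $T$ need only be met on average, the optimal exponent is $\min\{\beta,(\beta+1)/2\}$. Both lower bounds hold even for robots that are told the two component fields. The matching algorithm needs neither the fields nor their hyperparameters.

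**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics; I.2.9 [Robotics]: Sensors

**General Terms:** Algorithms, Theory

**Keywords:** Mixture of Gaussian processes; boundary estimation; active learning; minimax lower bounds

## 1. INTRODUCTION

An environmental phenomenon often behaves differently in different areas. One way to model this is to partition the domain and give each part its own independent stationary GP [13]. Ouyang, Low, Chen, and Jaillet [11] built their *decentralized multi-robot active sensing* (DEC-MAS) algorithm on such a mixture. Its criterion rewards observations that help to estimate the unknown partition, and their experiments show that this reward matters. Their guarantee compares one decentralized step with one centralized step, so it leaves open how accurately the partition can be learned. Park et al. [12] later proposed active learning heuristics for piecewise GPs with independent pieces and a common noise variance, which is the setting studied here.

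The closest rates come from the theory of edge estimation. Suppose that a planar boundary has Hölder smoothness $\beta$ and that the jump across it is bounded away from zero. The optimal error is then of order $T^{-\beta/(\beta+1)}$ without adaptive sampling [9], and of order $T^{-\beta}$, up to logarithms, with it [4, 8]. Related sequential methods for regression surfaces appear in [5, 6]. The works [4, 10] also let the contrast decay as a power of the distance to the boundary, under a condition that is uniform along the boundary.

A mixture of GPs behaves differently. Its jump is the difference of two independent random fields. This difference is of constant order along most of the boundary, but it can vanish at unknown points. We therefore ask: how well can any active sensing algorithm estimate the partition of such a mixture?

This paper answers the question, up to logarithmic factors, for two squared exponential components with a common noise variance and a planar boundary that is a Hölder graph (Section 2). Our contributions are (a) lower bounds for all algorithms, which show that the classical exponent fails for every $\beta>1$ (Section 3), and (b) an algorithm that, given $\beta$, attains these exponents under both a fixed budget and an average budget (Section 4). Together they show that a flexible mission length is worth a polynomial factor when $\beta>1$ (Section 5). To our knowledge, the exponents for $\beta>1$ are new.

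Several of our tools are borrowed. The lower bounds use Assouad's method [15]. The algorithm uses the line searches and interpolation of [4], dyadic levels as in [10], and a schedule similar to sequential halving [7]. Vandermonde estimates for clustered points are familiar from the study of zeros of GPs [1]. The idea that rare degeneracies can compete to dominate an average appears in Berry's work on random waves [2].

## 2. MODELING A PHENOMENON

### 2.1 Gaussian Process Components

Let $V\triangleq[0,1]^2$, with points $x=(u,t)$. Let $f_1,f_2$ be independent GPs with constant means $\mu_i$ and covariances

$$\sigma_i^2\exp\left(-\frac{(u-u')^2}{2\ell_{i1}^2}-\frac{(t-t')^2}{2\ell_{i2}^2}\right).$$

The means, signal variances $\sigma_i^2>0$, and length-scales $\ell_{i1},\ell_{i2}>0$ are arbitrary but fixed. Expanding the covariance gives the standard representation (cf. [14])

$$f_i(u,t)=\mu_i+\sigma_i\,e^{-\frac{u^2}{2\ell_{i1}^2}-\frac{t^2}{2\ell_{i2}^2}}\sum_{j,l\ge0}\xi^{(i)}_{jl}\,\frac{(u/\ell_{i1})^j(t/\ell_{i2})^l}{\sqrt{j!\,l!}}\tag{1}$$

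with independent standard normal $\xi^{(i)}_{jl}$. We call $\Delta\triangleq f_1-f_2$ the *contrast*.

### 2.2 The Unknown Partition

Fix $\beta,L>0$ and let $r\triangleq\lceil\beta\rceil-1$. Let $\mathcal H$ be the class of $r$ times differentiable functions $g:[0,1]\to[1/4,3/4]$ such that

$$|g^{(r)}(u)-g^{(r)}(u')|\le L|u-u'|^{\beta-r}\quad\text{for all }u,u'.$$

A boundary $g\in\mathcal H$ gives $x=(u,t)$ the label $z_x=1$ if $t\le g(u)$, and $z_x=2$ otherwise. An observation at $x$ returns $f_{z_x}(x)$ plus fresh independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Labels are not observed.

The common noise variance describes noise that comes from the sensors. This is a real restriction. The model of [11] also permits unequal noise variances, and in that case the spread of repeated measurements reveals a label whatever the contrast.

## 3. LIMITS OF MULTI-ROBOT ACTIVE SENSING

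An algorithm chooses each location using the earlier observations and its own randomness, eventually stops, and outputs labels $\widehat z_x$. This covers robot teams of any size, centralized or not, and in particular DEC-MAS. The *risk* of an algorithm is

$$\sup_{g\in\mathcal H}\ \mathbb E\left[\operatorname{area}\{x\in V:\widehat z_x\ne z_x\}\right],$$

where the expectation is over the fields, the noise, and the algorithm. The boundary is thus fixed before the fields are drawn.

We consider the infimum of the risk under three constraints:

- $R_{\rm fix}(T)$: the algorithm takes at most $T$ observations.
- $R_{\rm avg}(T)$: it takes at most $T$ observations in expectation, for every $g\in\mathcal H$.
- $R_{\rm non}(T)$: it takes at most $T$ observations, at locations chosen independently of the phenomenon and the noise.

Let $\tau_k\triangleq k(k-1)/2$, and define

$$e_{\rm fix}(\beta)\triangleq\begin{cases}\beta&\text{if }\beta\le1,\\[2pt] \dfrac{5\beta}{3\beta+2}&\text{if }1\le\beta\le2,\\[8pt] \dfrac{\beta}{2k}+\dfrac{k+1}{4}&\text{if }\beta\ge2\text{ and }\tau_k\le\beta\le\tau_{k+1}.\end{cases}\tag{2}$$

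The formulas agree where their ranges meet. In the last case, the integer $k$ satisfies $2\le k\le\beta$. Since $e_{\rm fix}(\tau_k)=k/2$ for $k\ge2$, we have $e_{\rm fix}(\beta)\sim\sqrt{\beta/2}$ as $\beta\to\infty$. Also define

$$e_{\rm avg}(\beta)\triangleq\min\left\{\beta,\frac{\beta+1}{2}\right\},\qquad e_{\rm non}(\beta)\triangleq\min\left\{\frac{\beta}{\beta+1},\frac{\beta+1}{\beta+3}\right\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$, $L$, $\sigma$, and the parameters of the two GPs. Their values may change between occurrences.

**Theorem 1 (Performance Limits).** *In the model of Section 2, for every integer $T\ge1$,*

*(a) $R_{\rm fix}(T)\ge c\,T^{-e_{\rm fix}(\beta)}$,*

*(b) $R_{\rm avg}(T)\ge c\,T^{-e_{\rm avg}(\beta)}$,*

*(c) $R_{\rm non}(T)\ge c\,T^{-e_{\rm non}(\beta)}$.*

*Parts (a) and (b) hold even if the algorithm is given $f_1$ and $f_2$ in advance.*

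Appendix A contains the proof. The intuition for $\beta\ge2$ is as follows. On a given stretch of boundary of length $h$, the contrast resembles a zero of order $k$, and so has size $h^k$, with probability about $h^{k(k+1)/2}$. If $Th^{2k}\le1$, the entire budget cannot reliably detect a bump of height $h^\beta$ on that stretch. Zeros of higher order are rarer, but they hide larger bumps. The most damaging order increases by one whenever $\beta$ passes a triangular number.

For $1<\beta<2$, the obstruction is a near-tangency between the boundary and the curve $\Delta=0$. It hides many small bumps, which must share the budget.

## 4. AN ALGORITHM ATTAINING THE LIMITS

The algorithm searches for the boundary along vertical *columns* $\{u\}\times[0,1]$ and returns with more observations to the columns where the search failed. Its only inputs are $T$ and $\beta$. Set

$$p\triangleq\lceil\log T\rceil,\qquad S\triangleq\frac{T}{p^{10}},\qquad w\triangleq\frac1{100p^2},\qquad\delta\triangleq\frac{w}{4p^2},\qquad\Gamma\triangleq\delta\mathbb Z\cap[0,1].$$

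**Searching one column.** The procedure PROBE$(u,a,b)$ takes a column $u$, a contrast threshold $a\le1$, and a resolution $b\le w/2$. Let $\varepsilon\triangleq a/40$. A *reading* at height $t$ is the average of $\lceil p^2/\varepsilon^2\rceil$ new observations at $(u,t)$.

1. Take a reading $y(t)$ at every $t\in\Gamma$. A polynomial *fits* a subset of $\Gamma$ if it has degree at most $p$ and is within $2\varepsilon$ of $y$ on that subset. Find the largest $s_+\in\Gamma$ such that some polynomial $q_1$ fits $\Gamma\cap[0,s_+]$. Find the smallest $s_-\in\Gamma$ such that some polynomial $q_2$ fits $\Gamma\cap[s_-,1]$. Fix such $q_1$ and $q_2$.
2. If $s_+-s_->2w$, fail.
3. The *candidates* are the multiples $t$ of $b$ in $[s_+-4w,s_++2w]\cap[0,1]$ with $|q_1(t)-q_2(t)|>20\varepsilon$. To label a candidate, take a reading and choose the $i$ for which $q_i(t)$ is nearer to it. If the lowest and highest candidates get labels 1 and 2, respectively, use binary search to find two consecutive candidates labeled 1 and 2. If these are at most $3b$ apart, return the lower one. In every other case, fail.

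**Allocating the budget.** Let $\kappa\triangleq\lceil\beta\rceil+2$ and $Q\triangleq r+2\kappa$. A *level* is a number $h=2^{-j}$ with $Q/S\le h\le1$. At level $h$, divide $[0,1)$ into half-open *cells* of width $h$ and place a column at each multiple of $h/Q$. Each cell then has $Q$ columns. Put $b_h\triangleq wh^\beta/2$.

Each level is processed separately. All its columns start *open*, and it runs *passes* $a=1,\frac12,\frac14,\ldots$ in that order. Pass $a$ calls PROBE$(u,a,b_h)$ on every open column and *closes* the columns for which a height is returned. There are two stopping rules.

- *Fixed rule.* Use all levels. Run pass $a$ if the number of open columns lies in $[1,Sa^2]$. Otherwise, end the level.
- *Flexible rule*, for $\beta>1$. Let $h_0$ be the level in $[S^{-1/2},2S^{-1/2})$, and use only the levels $h\le h_0$. At level $h_0$, continue while at least four columns are open and $a\ge T^{-\beta-1}$. At a level $h<h_0$, run all passes with $a\ge1/(Sh)$.

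**Estimating the partition.** A cell is *resolved* if it ends with at least $r+1$ closed columns. On each resolved cell, interpolate $r+1$ of the returned heights by a polynomial of degree at most $r$. Let $\widehat g(u)$ be the value given by the narrowest resolved cell containing $u$, clipped to $[0,1]$. If there is no such cell, let $\widehat g(u)=1/2$. Output the labels defined by $\widehat g$.

**Theorem 2 (Performance Guarantee).** *In the model of Section 2, the following hold for all sufficiently large $T$.*

*(a) The fixed rule takes at most $T$ observations and has risk at most $C(\log T)^C\,T^{-e_{\rm fix}(\beta)}$.*

*(b) If $\beta>1$, the flexible rule takes at most $T$ observations in expectation for every $g\in\mathcal H$, and has risk at most $C(\log T)^C\,T^{-e_{\rm avg}(\beta)}$.*

Appendix B contains the proof. Since $e_{\rm avg}=e_{\rm fix}$ for $\beta\le1$, parts (a) and (b) of Theorem 1 are tight up to logarithmic factors for every $\beta>0$.

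The main difficulty is that the expected number of hard columns does not determine whether the budget runs out. We need a tail bound on this number that is uniform over all boundaries (Lemma 5).

### 4.1 Time and Communication Complexity

A call to PROBE solves $\mathcal O(p^4)$ linear feasibility problems, each with $p+1$ variables and $\mathcal O(p^4)$ constraints, and evaluates two polynomials at $\mathcal O(1/b)$ points. The total work is therefore polynomial in $T$ for fixed $\beta$.

Different columns share no measurements and can be assigned to different robots. To apply either rule, each robot only has to broadcast its number of open columns after each of the $\mathcal O(\log^2T)$ passes. If a robot may travel a fixed positive distance per step, it can reach any point of $V$ in a bounded number of steps. Such a motion constraint changes only the constants.

## 5. DISCUSSION

Table 1 compares our exponents with the classical one.

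| $\beta$ | 1 | 3/2 | 2 | 3 | 6 | 10 | large |
|---|---|---|---|---|---|---|---|
| Jump bounded below [4, 8] | 1 | 3/2 | 2 | 3 | 6 | 10 | $\beta$ |
| Two GPs, average budget | 1 | 5/4 | 3/2 | 2 | 7/2 | 11/2 | $\sim\beta/2$ |
| Two GPs, fixed budget | 1 | 15/13 | 5/4 | 3/2 | 2 | 5/2 | $\sim\sqrt{\beta/2}$ |

**Table 1:** Optimal exponents of the expected mislabeled area under adaptive sensing. The last two rows refer to the model of Section 2.

**A. Effect of independent components.** DEC-MAS exploits the independence of its components to decentralize. In our model, the same independence limits how well the partition can be learned. An exponent of 2 requires $\beta=2$ when the jump is bounded below, but it requires $\beta=6$ for two GPs under a fixed budget. No change of criterion, planning horizon, or coordination avoids this.

**B. Effect of a fixed mission length.** For every $\beta>1$, we have $e_{\rm fix}<e_{\rm avg}$. The gap is caused by rare realizations. Indeed, run the flexible rule with budget $\lfloor\eta T/2\rfloor$ and abort it after $T$ observations. By Markov's inequality, this attains the exponent $e_{\rm avg}$ with probability at least $1-\eta$, with a constant depending on $\eta$.

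**C. Effect of adaptivity.** Maximum entropy sampling under a single GP with fixed hyperparameters ignores the measured values, so Theorem 1(c) applies to it. Since $e_{\rm non}<e_{\rm fix}$, it is polynomially suboptimal for estimating the partition, whatever model is fitted afterwards. We do not claim that $e_{\rm non}$ is attained.

All these rates are asymptotic. When the two means are many standard deviations apart, the constants in Theorem 1 are very small.

## 6. CONCLUSION

For two independent squared exponential components with a common noise variance, separated by a planar Hölder graph, we have found the optimal rates of partition estimation up to logarithmic factors. For $\beta>1$, the places where the components agree set these rates: (a) simple zeros of the contrast govern the average budget, and (b) nearly degenerate zeros govern the fixed budget. The exact logarithmic factors, rougher covariances, and higher dimensions remain open.

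## APPENDIX

## A. PROOF OF THEOREM 1

We first bound from below the probability that the components agree on a thin box.

**Lemma 1.** *For each integer $k\ge0$, there are $A,c_k>0$ such that every axis-parallel box $B$ of width $H\le1$ and height $H^k$ satisfies*

$$\mathbb P\Big(\sup_B|\Delta|\le AH^k\Big)\ge c_kH^{\tau_{k+1}}.$$

*Proof.* By stationarity, take $B=[0,H]\times[0,H^k]$. The case $k=0$ follows from the continuity of $\Delta$.

For $k\ge1$, let $J_j\triangleq\partial_u^j\Delta(0,0)$ for $0\le j<k$. By (1), $J_j$ is a nonzero multiple of $\xi^{(1)}_{j0}$ plus an affine function of $\xi^{(1)}_{00},\ldots,\xi^{(1)}_{j-1,0}$ and the coefficients of $f_2$. So $J$ is a nondegenerate Gaussian vector. Gaussian regression gives

$$\Delta=\sum_{j<k}J_j\phi_j+\Delta^\circ,$$

where the $\phi_j$ are deterministic smooth functions and $\Delta^\circ$ is a smooth field independent of $J$.

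Choose $A_0$ such that $\|\Delta^\circ\|_{C^k(V)}\le A_0$ with probability at least $1/2$. The density of $J$ is bounded below on $[-1,1]^k$. Hence the independent event that $|J_j|\le H^{k-j}$ for all $j<k$ has probability at least a constant times $H^{\tau_{k+1}}$.

On both events, $\|\Delta\|_{C^k(V)}$ is at most a constant $A_1$. Taylor's theorem in $u$ and the mean value theorem in $t$ then give, on $B$,

$$|\Delta(u,t)|\le\sum_{j<k}\frac{H^{k-j}H^j}{j!}+A_1H^k+A_1H^k\le(3+2A_1)H^k.\qquad\square$$

Next we construct a family of boundaries. Fix a nonzero smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For an integer $M\ge1$, a base height $t_*\in[1/4,1/2]$, and $\omega\in\{0,1\}^M$, put

$$h\triangleq\frac1M,\qquad b\triangleq c_0h^\beta,\qquad g_\omega(u)\triangleq t_*+b\sum_{j=1}^M\omega_j\,\psi(Mu-j+1).$$

For a small enough constant $c_0\le1/4$, every $g_\omega$ lies in $\mathcal H$. The bit $\omega_j$ affects labels only in the box $B_j\triangleq((j-1)h,jh)\times(t_*,t_*+b]$. Let $N_j$ be the number of observations taken in $B_j$. Draw $\omega$ uniformly and independently of the fields.

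**Lemma 2.** *Let $a,\pi>0$. Suppose that, for each $j$, the event $E_j$ is determined by $(f_1,f_2)$, has probability at least $\pi$, and implies $|\Delta|\le Aa$ on $B_j$. Let $\bar N\triangleq M^{-1}\sum_j\mathbb E[N_j\mid E_j]$. Then the algorithm, even if it is given the fields, has risk at least*

$$c\,h^\beta\,\pi\exp\left(-\frac{A^2a^2\bar N}{2\sigma^2}\right).$$

*Proof.* The region whose label depends on $\omega_j$ has area $v\triangleq c_0h^{\beta+1}\int\psi$. Set $\widehat\omega_j=1$ if the algorithm gives label 1 to at least half of this region, and $\widehat\omega_j=0$ otherwise. The mislabeled area is at least $\frac v2\sum_j\mathbf 1\{\widehat\omega_j\ne\omega_j\}$.

Let $P_{\omega,j}$ be the joint law of the fields, the algorithm's randomness, and the observations, given $\omega$ and $E_j$. Let $\omega'$ be $\omega$ with bit $j$ flipped. The fields and the randomness have the same law under $P_{\omega,j}$ and $P_{\omega',j}$. The conditional law of an observation differs only if it is taken in $B_j$, and then its mean moves by at most $Aa$. We pad the sequence with dummy observations after the algorithm stops. The chain rule for relative entropy then gives

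$$\mathrm{KL}(P_{\omega,j}\,\|\,P_{\omega',j})\le\frac{A^2a^2}{2\sigma^2}\,\mathbb E[N_j\mid\omega,E_j].$$

The Bretagnolle–Huber inequality [15] states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any laws $P,P'$ and any event $F$. Apply it with $F=\{\widehat\omega_j\ne\omega_j\}$, average over $\omega$, and use Jensen's inequality:

$$\mathbb P(\widehat\omega_j\ne\omega_j)\ge\frac\pi4\exp\left(-\frac{A^2a^2}{2\sigma^2}\,\mathbb E[N_j\mid E_j]\right).$$

Sum over $j$ and use Jensen's inequality again. The risk is at least the expected mislabeled area averaged over $\omega$, so the claim follows. $\square$

**Part (a).** Take $M=mn$ for positive integers $m,n$. Let $H=1/m$ and $a=H^k$, where $k$ satisfies $h^\beta\le H^k$. Divide the boxes $B_j$ into $m$ groups of $n$ consecutive boxes. Each group lies in a box of width $H$ and height $H^k$. For all $j$ in the group, let $E_j$ be the event of Lemma 1 for that box.

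A group receives at most $T$ observations, also conditionally on its event. Hence $\bar N\le T/n$, and Lemma 2 gives

$$R_{\rm fix}(T)\ge c\,h^\beta H^{\tau_{k+1}}\exp\left(-CTH^{2k}/n\right).\tag{3}$$

Each of the following choices satisfies both $h^\beta\le H^k$ and $TH^{2k}\le n$.

- For $\beta\le1$, take $k=0$, $m=1$, and $n=T$. Then (3) is at least $cT^{-\beta}$.
- For $1\le\beta\le2$, take $k=2$, $m=\lceil T^{\beta/(3\beta+2)}\rceil$, and $n=\lceil m^{2/\beta-1}\rceil$. Then $m^{-2}/4\le h^\beta\le m^{-2}$ and $TH^4/n\le Tm^{-3-2/\beta}\le1$. So (3) is at least $cm^{-5}\ge cT^{-5\beta/(3\beta+2)}$.
- For $\beta\ge2$, take $k\le\beta$ as in (2), $m=\lceil T^{1/(2k)}\rceil$, and $n=1$. Then (3) is at least $cT^{-(\beta+\tau_{k+1})/(2k)}=cT^{-e_{\rm fix}(\beta)}$.

**Part (b).** Let $k=0$ if $\beta\le1$, and $k=1$ otherwise. Each $B_j$ lies in a box of width $h$ and height $h^k$. Lemma 1 therefore supplies events $E_j$ with $a=h^k$ and $\pi=c_kh^k$.

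Since $\mathbb E[N_j\mid E_j]\le\mathbb E[N_j]/\pi$, we have $a^2\bar N\le CTh^{1+k}$. Taking $M=\lceil T^{1/(1+k)}\rceil$ in Lemma 2 gives risk at least $ch^{\beta+k}\ge cT^{-(\beta+k)/(1+k)}$.

**Part (c).** Use the same $k$, $a$, and $\pi$ as in part (b). The base heights $t_*=1/4+ib$, for $0\le i\le\lfloor1/(4b)\rfloor$, give disjoint strips $[0,1]\times(t_*,t_*+b]$. Choose one that receives at most $4bT$ observations in expectation.

The locations are independent of $E_j$, so $\bar N\le4bTh$ and $a^2\bar N\le CTh^{\beta+1+2k}$. Taking $M=\lceil T^{1/(\beta+1+2k)}\rceil$ gives risk at least $cT^{-(\beta+k)/(\beta+1+2k)}$. $\square$

## B. PROOF OF THEOREM 2

Fix $g\in\mathcal H$ and let $T$ be large. All bounds below are uniform in $g$.

Every call to PROBE has $a\ge T^{-\beta-1}$ and $\log(1/b)=\mathcal O(p)$. It therefore takes $\mathcal O(p^4)$ readings, and hence at most $p^7/a^2$ observations. Under either rule, there are $\mathcal O(p)$ levels, each with $\mathcal O(p)$ passes and at most $S$ columns.

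### B.1 Correctness of the Column Search

Let $\Omega$ be the event that both of the following hold:

(i) Every reading is within its $\varepsilon$ of the noiseless value.

(ii) For all $u\in[0,1]$ and $i=1,2$, some polynomial $q_i^*$ of degree at most $p$ is within $T^{-\beta-1}/40$ of $f_i(u,\cdot)$ on $[0,1]$.

**Lemma 3.** *$\mathbb P(\Omega^c)=\mathcal O(T^{-\alpha})$ for every fixed $\alpha>0$.*

*Proof.* Given the past, a reading violates (i) with probability at most $2e^{-p^2/(2\sigma^2)}$. There are $\mathcal O(p^6S)$ readings, so a union bound handles (i).

For (ii), fix $\rho\ge2$. Let $K_\rho$ be the supremum of $|f_i(u,t)|$ over $i=1,2$, $u\in[0,1]$, and complex $t$ with $|t|\le\rho$. Summing absolute values in (1) shows that $\mathbb E[K_\rho]<\infty$. By Cauchy's estimates, the Taylor polynomial of degree $p$ in $t$ has error at most

$$K_\rho\sum_{l>p}\rho^{-l}\le K_\rho T^{-\log\rho}$$

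on $[0,1]$. Markov's inequality with a sufficiently large fixed $\rho$ finishes the proof. $\square$

Let $t_0$ be the largest multiple of $b$ that does not exceed $g(u)$. Call column $u$ *$(a,b)$-hidden* if $|\Delta(u,\cdot)|\le a$ at both $t_0-b$ and $t_0$, or at both $t_0+b$ and $t_0+2b$. These four heights are deterministic and lie within $w$ of $g(u)$.

**Lemma 4.** *On $\Omega$, any height returned by PROBE$(u,a,b)$ is within $3b$ of $g(u)$, and the call fails only if $u$ is $(a,b)$-hidden.*

*Proof.* The Markov brothers' inequality [3] states that $\max_I|q'|\le(2p^2/|I|)\max_I|q|$ for a polynomial $q$ of degree at most $p$ on an interval $I$. Consequently, if every point of $I$ is within $|I|/(4p^2)$ of a finite set $Z\subseteq I$, then

$$\max_I|q|\le2\max_Z|q|.\tag{4}$$

Write $\gamma\triangleq g(u)$, $Z_1\triangleq\Gamma\cap[0,\gamma]$, and $Z_2\triangleq\Gamma\cap(\gamma,1]$. On $\Omega$, the polynomial $q_i^*$ fits $Z_i$. By the extremal choice of $s_+$ and $s_-$, so does $q_i$. Thus $|q_i-q_i^*|\le4\varepsilon$ on $Z_i$.

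Apply (4) on $[0,\gamma+5w]$ for $i=1$, and on $[\gamma-5w,1]$ for $i=2$. This is allowed because both intervals have length at least $1/4$ and $5w+\delta\le1/(16p^2)$. We obtain

$$|q_i-f_i(u,\cdot)|\le9\varepsilon\quad\text{on }[\gamma-5w,\gamma+5w],\qquad i=1,2.\tag{5}$$

Suppose that the call fails in Step 2. Then $s_+>\gamma+w$ or $s_-<\gamma-w$. In the first case, both $q_1$ and $q_2^*$ fit $\Gamma\cap(\gamma,\gamma+w]$. Since $\delta=w/(4p^2)$, inequality (4) gives $|q_1-q_2^*|\le8\varepsilon$ on $[\gamma,\gamma+w]$. With (5), this yields $|\Delta(u,\cdot)|\le18\varepsilon<a$ on that interval. In the second case, the same argument with $q_2$ and $q_1^*$ gives this bound on $[\gamma-w,\gamma]$. In either case, the column is hidden.

Suppose now that the call reaches Step 3. Then

$$\gamma-\delta<s_+\le s_-+2w\le\gamma+\delta+2w.$$

So the search interval contains $[\gamma-w,\gamma+w]$ and lies in $[\gamma-5w,\gamma+5w]$. By (5), a reading at a candidate is within $10\varepsilon$ of the correct $q_i$, and therefore more than $10\varepsilon$ from the other. Every label assigned is thus correct, which proves the first assertion.

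If the column is not hidden, each of the pairs $\{t_0-b,t_0\}$ and $\{t_0+b,t_0+2b\}$ contains a height where $|\Delta|>40\varepsilon$. By (5), these two heights are candidates. They have labels 1 and 2 and are at most $3b$ apart, so the call succeeds. $\square$

### B.2 The Number of Hidden Columns

Let $N(h,a)$ be the number of $(a,b_h)$-hidden columns at level $h$.

**Lemma 5.** *Write $N=N(h,a)$. Then $\mathbb E[N]\le Ca/h$. For every integer $2\le k\le\kappa$ and every real $n\ge2k$,*

$$\mathbb E\big[N\,\mathbf 1\{N\ge n\}\big]\le C\,p^{k-1}\,h^{-1}a^k(nh)^{-\tau_k}.\tag{6}$$

*For $k=2$, the bound also holds with its right side multiplied by $a/b_h$.*

*Proof.* Let $m_1,\ldots,m_k$ be distinct monomials in $(u,t)$ of degree less than $\kappa$, and let $x_1,\ldots,x_k\in V$. Condition on all the variables in (1) except the $k$ coefficients of $f_1$ that multiply these monomials. The vector $(\Delta(x_i))_i$ is then an affine image of a standard normal vector, and its Jacobian has absolute value at least $c\,|\det(m_j(x_i))|$. Bounding its density gives

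$$\mathbb P\Big(\max_i|\Delta(x_i)|\le a\Big)\le\frac{Ca^k}{|\det(m_j(x_i))|}.\tag{7}$$

A hidden column has $|\Delta|\le a$ at one of two deterministic points. We use (7) with the monomials $1,u,\ldots,u^{k-1}$ and take a union bound over the $2^k$ choices of points. For columns $u_1<\cdots<u_k$, this gives

$$\mathbb P(u_1,\ldots,u_k\text{ are all hidden})\le\frac{Ca^k}{\prod_{i<j}(u_j-u_i)}.\tag{8}$$

The right side does not involve $g$. The case $k=1$ yields $\mathbb E[N]\le Ca/h$.

Now let $s\triangleq\lceil n/(2k)\rceil$. Call a tuple of columns $u_1<\cdots<u_k$ *spread* if its consecutive gaps are all at least $sh/Q$. Let $W$ be the number of spread tuples of hidden columns.

Suppose that $N\ge n$. List the hidden columns in increasing order, and choose $k$ of them whose consecutive ranks differ by at least $s$. Every such choice is spread. Since $(k-1)(s-1)\le N/2$ and $N/2\ge k$,

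$$W\ge\binom{N-(k-1)(s-1)}{k}\ge\left(\frac N{2k}\right)^k\ge c\,Nn^{k-1}.\tag{9}$$

To bound $\mathbb E[W]$, we sum (8) over spread tuples. Each of the $\tau_k-(k-1)$ factors with $j>i+1$ is at least $cnh$. There are at most $Q/h$ choices of $u_1$. For each of the $k-1$ consecutive gaps, the reciprocals of its possible values sum to at most $Cp/h$. Hence

$$\mathbb E[W]\le C\,a^kp^{k-1}h^{-k}(nh)^{k-1-\tau_k}.$$

Together with (9), this proves (6).

For the last assertion, use two points at distance $b_h$ in the first hidden column and one point in the second. For the monomials $1,u,t$, the determinant in (7) has absolute value $b_h(u_2-u_1)$. So (8) for $k=2$ also holds with an extra factor $a/b_h$, and the rest of the argument is unchanged. $\square$

### B.3 From Cells to Mislabeled Area

On a cell of width $h$, the function $g$ is within $Lh^\beta$ of a polynomial of degree at most $r$. On $\Omega$, the returned heights have error at most $3b_h\le h^\beta$. The interpolation nodes are at least $h/Q$ apart, so each Lagrange basis polynomial is bounded by $Q^r$ on the cell. The interpolant on a resolved cell is therefore within $Ch^\beta$ of $g$.

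Let $U_h$ be the number of unresolved cells at level $h$. Let $h_{\min}<2Q/S$ and $h_{\max}$ be the smallest and largest levels used. If the narrowest resolved cell containing $u$ has width $2h>h_{\min}$, then $u$ lies in an unresolved cell of width $h$. So, on $\Omega$, the mislabeled area satisfies

$$\int_0^1|\widehat g-g|\le CS^{-\beta}+C\sum_hh^{\beta+1}U_h+\mathbf 1\{U_{h_{\max}}>0\}.\tag{10}$$

Outside $\Omega$, the area is at most 1, so its contribution to the risk is negligible by Lemma 3. The term $CS^{-\beta}$ is within the claimed bounds because $e_{\rm fix},e_{\rm avg}\le\beta$. We will also use that an unresolved cell has at least $Q-r=2\kappa$ open columns.

### B.4 The Fixed Rule

Each pass takes at most $Sa^2\cdot p^7/a^2=p^7S$ observations. The total is $\mathcal O(p^9S)$, which is at most $T$. Since $h_{\max}=1$, the indicator in (10) is absorbed by the sum.

Every level runs its first pass, because $Q/h\le S$. Suppose that $U_h>0$, and let $a$ be the last pass run at level $h$. Then $a\ge S^{-1/2}$, and the number of columns left open is at least

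$$n_a\triangleq\max\{2\kappa,\,Sa^2/4\}.$$

On $\Omega$, all of these columns are $(a,b_h)$-hidden by Lemma 4. Therefore,

$$U_h\mathbf 1_\Omega\le\sum_aN(h,a)\,\mathbf 1\{N(h,a)\ge n_a\},$$

where the sum is over the powers of two in $[S^{-1/2},1]$.

There are $\mathcal O(p^2)$ pairs $(h,a)$. It thus suffices to show, for each pair, that

$$X\triangleq h^{\beta+1}\,\mathbb E\big[N(h,a)\,\mathbf 1\{N(h,a)\ge n_a\}\big]\le Cp^CS^{-e_{\rm fix}(\beta)}.$$

By Lemma 5, $X$ is at most $Cp^C$ times each of

$$X_k\triangleq h^{\beta-\tau_k}\,a^{k-2\tau_k}\,S^{-\tau_k}\quad(2\le k\le\kappa),\qquad X'\triangleq\frac a{Sh}.$$

It is then also at most $Cp^C$ times any weighted geometric mean of these quantities.

*Case $\beta\le1$.* Since $h\ge1/S$, we have $X_2=h^{\beta-1}/S\le S^{-\beta}$.

*Case $1\le\beta\le2$.* Let $\nu\triangleq(\beta-1)/(3\beta+2)\in[0,1/8]$. Using $X_3=h^{\beta-3}a^{-3}S^{-3}$, we get

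$$X_2^{1-4\nu}\,(X')^{3\nu}\,X_3^{\nu}=h^{\beta-1-\nu(3\beta+2)}\,S^{-1-2\nu}=S^{-5\beta/(3\beta+2)}.$$

*Case $\beta\ge2$.* Take $k$ as in (2), so that $2\le k\le\kappa-1$. Write $\beta=\tau_k+\nu k$ with $\nu\in[0,1]$. Then $2\beta\ge k+\nu$. Since $a\ge S^{-1/2}$,

$$X_k^{1-\nu}X_{k+1}^\nu=a^{k+\nu-2\beta}S^{-\beta}\le S^{-(k+\nu)/2}.$$

Finally, $(k+\nu)/2=\beta/(2k)+(k+1)/4$.

As $S=T/p^{10}$, these three cases prove part (a).

### B.5 The Flexible Rule

We first bound the expected number of observations. The total is always at most a fixed power of $T$, so $\Omega^c$ contributes $o(1)$ by Lemma 3. The first pass of each level takes at most $p^7S$ observations. On $\Omega$, the columns open before a later pass $a$ are $(2a,b_h)$-hidden. By Lemma 5, such a pass contributes at most

$$\frac{p^7}{a^2}\,\mathbb E[N(h,2a)]\le\frac{Cp^7}{ah}\le Cp^7S$$

at a level $h<h_0$. At level $h_0$, it contributes at most

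$$\frac{p^7}{a^2}\,\mathbb E\big[N(h_0,2a)\,\mathbf 1\{N(h_0,2a)\ge4\}\big]\le\frac{Cp^8}{h_0^2}\le Cp^8S.$$

There are $\mathcal O(p^2)$ passes of the first kind and $\mathcal O(p)$ of the second. The expected total is $\mathcal O(p^9S)$, which is at most $T$.

We now bound (10). If $U_{h_0}>0$, then at least $2\kappa>4$ columns remain open at level $h_0$. That level has therefore run its last permitted pass $a_*<2T^{-\beta-1}$. Hence

$$\mathbb E[U_{h_0}\mathbf 1_\Omega]\le\mathbb E[N(h_0,a_*)]\le CT^{-\beta}.$$

This controls both the indicator in (10) and the term $h=h_0$ of the sum.

At a level $h<h_0$, the last pass has $a<2/(Sh)$. Since $\beta>1$,

$$h^{\beta+1}\,\mathbb E[U_h\mathbf 1_\Omega]\le\frac{Ch^{\beta-1}}{S}\le CS^{-(\beta+1)/2}.$$

Summing over the $\mathcal O(p)$ levels and substituting $S=T/p^{10}$ proves part (b). $\square$
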